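\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,mathtools}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\gmci}{\cm_{\cg, i \indep j|K}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\rank}{rank}
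\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{Distance to faithlessness in Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guarantees for constraint-based causal discovery exclude those distributions in a Gaussian directed acyclic graphical (DAG) model for which a partial correlation $\rho$ between d-connected nodes is small. Such distributions are usually pictured as a thin neighborhood of the unfaithful ones. We ask when this picture is correct: when does a small $\rho$ force a distribution to be close, in Kullback--Leibler divergence, to a distribution in the same DAG model with $\rho=0$? The answer is a dichotomy. For a DAG on $n$ nodes, either the divergence is $O(|\rho|^{1/n})$ uniformly over the model, or it is unbounded however small $\rho$ is required to be. We give a complete graphical criterion for which case occurs, and it can be checked in polynomial time. The exponent cannot be raised above $1/(n-4)$. In the first case, every exact consequence of the additional conditional independence statement is also an approximate one.
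\end{abstract}

\maketitle

\section{Introduction}

Constraint-based algorithms learn a directed acyclic graph (DAG) from the outcomes of conditional independence (CI) tests \cite{SGS}. They rely on faithfulness, the assumption that every CI statement of the distribution comes from a d-separation. Since a weak dependence looks like independence in a finite sample, uniform guarantees in the Gaussian case require strong faithfulness, which bounds the partial correlations between d-connected nodes away from zero \cite{KB,ZS}.

Drton, Henckel, Hollering and Misra \cite{DHHM} investigate the distributions that violate these assumptions at a single statement $i\indep j|K$. They attach two sets to the Gaussian model $\cm_\cg$ of a DAG $\cg$. The first is the model $\gmci$ in which the partial correlation $\rho_{i,j\cdot K}$ vanishes, and they describe its components and CI implications algebraically. The second consists of the distributions in $\cm_\cg$ with $|\rho_{i,j\cdot K}|\le\delta$, and for it they characterize the nodes $l$ for which $|\rho_{i,l\cdot K}|\le\delta$ follows. They also point out that the two sets need not have the same implications. This suggests a more basic question: does the second set lie close to the first when $\delta$ is small?

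Geometric work on strong faithfulness treats the second set as a tube around the first. Uhler, Raskutti, B\"uhlmann and Yu \cite{URBY} bound the thickness of this tube with the \L ojasiewicz inequality, and its volume is governed by the singularities studied in \cite{Draisma,LUSB}. These volume bounds concern a compact set of parameters, where some form of closeness is automatic. The model itself is not compact, and it is natural to study it without a bound on the condition number \cite{DKY}. It then contains nearly deterministic relations, and determinism is a classical source of additional independences \cite{GVP,SGS}. A related line of work asks when exact CI implications can be relaxed to approximate ones. This fails in general \cite{KS} but holds for d-separation \cite{Kenig}. To our knowledge, it has not been asked for which statements a near-violation of faithfulness must be near an exact violation.

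In this paper we answer this question for every DAG and every statement $i\indep j|K$. Call a node \emph{exposed} if its parents can be joined to $K$ by treks with no sided intersection. If the exposed nodes can be joined to all of $\{i,j\}\cup K$ by disjoint directed paths, then a small partial correlation between d-connected $i$ and $j$ gives no bound at all on the divergence from $\gmci$. If they cannot, then the divergence is $O(|\rho_{i,j\cdot K}|^{1/n})$, with a constant that depends only on the number $n$ of nodes.

Section~\ref{sec:prelim} collects the necessary background. In Section~\ref{sec:distance} we formulate the problem and state the dichotomy. Section~\ref{sec:round} proves the upper bound and shows that its exponent is nearly optimal, and Section~\ref{sec:far} constructs the distributions needed for the converse. In Section~\ref{sec:consequences} we apply the result to approximate CI implication and evaluate the criterion for several classes of statements and graphs.

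\section{Preliminaries}\label{sec:prelim}

In this section we fix notation and record the facts about ranks and divergences that we use. See \cite{Lauritzen} for background on graphical models.

Let $\cg=(V,E)$ be a DAG on $V=[n]$, numbered so that $u<v$ whenever $u\to v$. We write $\pa(v)$ for the set of parents of $v$ and $\fa(v)=\pa(v)\cup\{v\}$. The Gaussian DAG model $\cm_\cg$ consists of the covariance matrices of the solutions to
\[
X_v=\sum_{u\in\pa(v)}\lambda_{uv}X_u+\epsilon_v,\qquad v\in V,
\]
where the $\lambda_{uv}$ are real and the errors $\epsilon_v\sim\mathcal N(0,\omega_v)$ are independent with $\omega_v>0$. For a matrix $M$, we write $M_{S,T}$ for the submatrix with rows $S$ and columns $T$, and $M_S$ for the submatrix with rows $S$ and all columns.

Throughout, $i$ and $j$ are distinct nodes, $K\subseteq V\setminus\{i,j\}$ and $r=\#K$. Juxtaposition denotes union, so $iK=\{i\}\cup K$. The partial correlation of $i$ and $j$ given $K$ is
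\[
\rho=\rho_{i,j\cdot K}=\frac{\det\Sigma_{iK,jK}}{\sqrt{\det\Sigma_{iK,iK}\,\det\Sigma_{jK,jK}}},
\]
and $\gmci=\{\Sigma\in\cm_\cg:\rho=0\}$. This is a proper subset of $\cm_\cg$ exactly when $K$ does not d-separate $i$ from $j$.

It is convenient to parameterize the model by square roots of covariance matrices.

\begin{definition}
Let $\ca_\cg$ be the set of real $n\times n$ matrices $A$ with $A_{vv}\neq0$ for all $v$ and $A_{vu}=0$ for $u\notin\fa(v)$. A \emph{factor} is a matrix $B=A^{-1}$ with $A\in\ca_\cg$. We call $A$ and $B$ \emph{generic} if the entries $A_{vu}$ with $u\in\fa(v)$ are algebraically independent over $\mathbb Q$.
\end{definition}

Factors are lower triangular, and generic matrices are dense in $\ca_\cg$. Setting $\lambda_{uv}=-A_{vu}/A_{vv}$ and $\omega_v=A_{vv}^{-2}$ shows that $\cm_\cg$ is the set of all $BB^\top$ with $B$ a factor.

Directed paths may consist of a single node, and disjoint always means node-disjoint. A \emph{trek} from $u$ to $v$ is a pair of directed paths with the same first node, the left one ending in $u$ and the right one in $v$. A collection of treks has \emph{no sided intersection} if its left paths are pairwise disjoint and so are its right paths.

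\begin{lemma}[{\cite[Lemma 3.3 and Proposition 3.4]{STD}}]\label{lem:ranks}
Let $B$ be a factor, $\Sigma=BB^\top$ and $S,T\subseteq V$. The rank of $B_{S,T}$ is at most the largest number of disjoint directed paths from $T$ to $S$. The rank of $\Sigma_{S,T}$ is at most the largest number of treks from $S$ to $T$ with no sided intersection. Both bounds are attained if $B$ is generic.
\end{lemma}

In particular, passing from a generic factor to any other factor cannot increase these ranks. We will combine this with the elementary fact that, for a matrix $M$ and column vectors $p,q$,
\begin{equation}\label{eq:rankone}
p\notin\operatorname{colspan}M\ \text{ and }\ q^\top\notin\operatorname{rowspan}M\quad\Longrightarrow\quad\rank(M+pq^\top)>\rank M.
\end{equation}

Given a factor $B$, let $F_v\subseteq\rr^V$ be the span of the rows of $B_{\fa(v)}$, regarded as column vectors. Vectors in $F_v$ are supported on $[v]$. Since $AB=I$, the space $F_v$ is also spanned by the rows of $B_{\pa(v)}$ together with the unit vector $e_v$.

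\begin{definition}
Let $y\in F_v$ with $y_v\neq-1$. The \emph{move} at $v$ by $y$ replaces $B$ with $B(I+e_vy^\top)$. Its \emph{size} is the Euclidean norm $\|y\|$.
\end{definition}

A move adds $y_u$ times column $v$ to column $u$, for every $u$. It produces another factor. Indeed, $y^\top=c^\top B$ for some $c$ supported on $\fa(v)$, so the inverse of the new matrix is $A-(1+y_v)^{-1}e_vc^\top\in\ca_\cg$. Thus a move changes a single structural equation.

Finally, the Kullback--Leibler divergence between two centered Gaussian distributions is
\begin{equation}\label{eq:KL}
\KL(\Sigma\,\|\,\Sigma')=\frac12\sum_{l=1}^n(\mu_l-1-\log\mu_l),
\end{equation}
where $\mu_1,\dots,\mu_n$ are the eigenvalues of $(\Sigma')^{-1}\Sigma$. Within $\cm_\cg$ it has the usual decomposition over nodes.

\begin{lemma}\label{lem:KL}
Let $\Sigma=A^{-1}\Omega A^{-\top}$ with $A\in\ca_\cg$ and $\Omega=\diag(\omega_v)$ positive definite. Every $\Sigma'\in\cm_\cg$ has such a representation $(A',\Omega')$ in which $A'$ has the same diagonal as $A$. With the row vectors $d_v=(A'-A)_{v,\pa(v)}$,
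\[
2\KL(\Sigma\,\|\,\Sigma')=\sum_{v\in V}\Big(\frac{\omega_v}{\omega'_v}-1-\log\frac{\omega_v}{\omega'_v}\Big)+\sum_{v\in V}\frac{d_v\,\Sigma_{\pa(v),\pa(v)}\,d_v^\top}{\omega'_v}.
\]
\end{lemma}

\begin{proof}
The representation is obtained by rescaling rows. If $X\sim\mathcal N(0,\Sigma)$, then $(A'X)_v=(AX)_v+d_vX_{\pa(v)}$ is a sum of two independent terms, the first of variance $\omega_v$. Now use $\sum_l\mu_l=\sum_v\operatorname{Var}((A'X)_v)/\omega'_v$ and $\prod_l\mu_l=\prod_v\omega_v/\omega'_v$ in \eqref{eq:KL}.
\end{proof}

\section{The Distance to the Unfaithful Distributions}\label{sec:distance}

In this section we make our question precise and state its answer. For $\Sigma\in\cm_\cg$, let
\[
\Delta(\Sigma)=\inf\{\KL(\Sigma\,\|\,\Sigma'):\Sigma'\in\gmci\}.
\]
This is the expected log-likelihood per observation that is lost by imposing $i\indep j|K$ in addition to the DAG.

\begin{problem}\label{prob:main}
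Call the statement $i\indep j|K$ \emph{roundable} in $\cg$ if
\[
\sup\{\Delta(\Sigma):\Sigma\in\cm_\cg,\ |\rho_{i,j\cdot K}|\le\delta\}\longrightarrow0\qquad\text{as }\delta\to0.
\]
Which statements are roundable, and at what rate?
\end{problem}

If $K$ d-separates $i$ from $j$, then $\Delta=0$ and the statement is trivially roundable. If $\cg$ is complete, then $\Delta$ is the conditional mutual information $-\frac12\log(1-\rho^2)$, so every statement is roundable. In general the mutual information is only a lower bound for $\Delta$, and the next example shows that it can be a poor one.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={circle,draw,minimum size=2em}]
\node (1) at (0,0) {$1$};
\node (2) at (2,0) {$2$};
\node (4) at (4,0) {$4$};
\node (3) at (6,0) {$3$};
\node (5) at (5,1.5) {$5$};
\draw[->] (1)--(2);
\draw[->] (2)--(4);
\draw[->] (3)--(4);
\draw[->] (3)--(5);
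\draw[->] (4)--(5);
\end{tikzpicture}
\caption{The running example of \cite{DHHM}.}
\label{fig:running}
\end{figure}

\begin{example}\label{ex:first}
Let $\cg$ be the DAG in Figure~\ref{fig:running} and consider $1\indep5|4$. By \cite[Example 3.5]{DHHM}, the model $\cm_{\cg,1\indep5|4}$ is the union of the four DAG models obtained by deleting one of the edges $1\to2$, $2\to4$, $3\to4$ and $3\to5$. By Lemma~\ref{lem:KL}, the divergence from the model without the edge $u\to v$ is
\[
\frac12\log\Big(1+\frac{\lambda_{uv}^2}{\omega_v}\operatorname{Var}(X_u\mid X_{\pa(v)\setminus u})\Big).
\]
Let $\lambda_{24}=z\ge1$ and set all other parameters to $1$. Then
\[
\rho_{1,5\cdot4}=-\frac{z}{\sqrt{(z^2+2)(4z^2+3)}}\qquad\text{and}\qquad\Delta=\frac12\log\Big(2-\frac1{2z^2+2}\Big).
\]
As $z\to\infty$, the partial correlation tends to $0$ while $\Delta$ increases. Hence $1\indep5|4$ is not roundable.
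\end{example}

Our criterion is phrased in terms of the following set of nodes, which depends on $K$ but not on $i$ or $j$.

\begin{definition}
A node $v$ is \emph{exposed} if there are $\#\pa(v)$ treks from $\pa(v)$ to $K$ with no sided intersection. We denote the set of exposed nodes by $R$. We say that $R$ is \emph{linked} to $ijK$ if there are $r+2$ disjoint directed paths that start in $R$ and end in $ijK$.
\end{definition}

By Lemma~\ref{lem:ranks}, a node $v$ is exposed if and only if $\Sigma_{\pa(v),K}$ has full row rank for generic factors. Nodes without parents are always exposed, and nodes with more than $r$ parents never are.

\begin{theorem}\label{thm:main}
For each $n$ there are constants $\kappa_n,\delta_n>0$ with the following property. Let $\cg$ be a DAG on $n$ nodes in which $K$ does not d-separate $i$ from $j$.
\begin{enumerate}
\item[(a)] If $R$ is not linked to $ijK$, then every $\Sigma\in\cm_\cg$ with $|\rho_{i,j\cdot K}|\le\delta_n$ satisfies
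\[
\Delta(\Sigma)\le\kappa_n\,|\rho_{i,j\cdot K}|^{1/n}.
\]
\item[(b)] If $R$ is linked to $ijK$, then for all $\delta,D>0$ there is a $\Sigma\in\cm_\cg$ with
\[
|\rho_{i,j\cdot K}|\le\delta\qquad\text{and}\qquad\Delta(\Sigma)\ge D.
\]
\end{enumerate}
In particular, $i\indep j|K$ is roundable if and only if $R$ is not linked to $ijK$.
\end{theorem}

We prove (a) in Section~\ref{sec:round} and (b) in Section~\ref{sec:far}. Treks with no sided intersection correspond to disjoint paths in a graph on $2n$ nodes \cite[Section 3.1]{STD}. The criterion can therefore be checked with $n+1$ maximum flow computations.

\begin{example}
In Figure~\ref{fig:running}, let $K=\{4\}$. The nodes $1$ and $3$ have no parents, and $2$ is exposed because of the trek $1\to2\to4$. The nodes $4$ and $5$ have two parents each, so $R=\{1,2,3\}$. The paths $1$, $2\to4$ and $3\to5$ link $R$ to $\{1,4,5\}$, in agreement with Example~\ref{ex:first}. On the other hand, every directed path from $R$ to $\{2,4,5\}$ contains $2$ or $3$. Thus $2\indep5|4$ is roundable.
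\end{example}

\begin{remark}
The dichotomy is not special to our choice of divergence. By \eqref{eq:KL}, $\KL(\Sigma\,\|\,\Sigma')$ is small exactly when all $|\log\mu_l|$ are small, and it is large exactly when some $|\log\mu_l|$ is large. The Hellinger affinity of the two distributions is $\prod_l(2\sqrt{\mu_l}/(1+\mu_l))^{1/2}$. So in case (a) the total variation distance to $\gmci$ tends to $0$ with $\rho$, while in case (b) it can tend to $1$.
\end{remark}

\section{Rounding Small Partial Correlations}\label{sec:round}

In this section we prove Theorem~\ref{thm:main}(a). For a factor $B$, write
\[
f(B)=\det(B_{iK}B_{jK}^\top)=\det\Sigma_{iK,jK}.
\]
We will show that if no short sequence of small moves leads to a zero of $f$, then $|\rho|$ cannot be too small. The idea is to use small moves to transfer weight from the columns of $B$ outside $R$ to the columns in $R$, while keeping $f$ under control. The first lemma supplies the directions for these moves.

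\begin{lemma}\label{lem:direction}
Let $v\notin R$ and $S\in\{iK,jK\}$. For every factor $B$ there is a unit vector $w\in F_v$ with $B_Sw=0$.
\end{lemma}

\begin{proof}
Let $P=\pa(v)$, and suppose first that $B$ is generic. As $v\notin R$, there is a $c\neq0$ with $c^\top\Sigma_{P,K}=0$. The vector $y=B_P^\top c\in F_v$ is nonzero and has $y_v=0$. The move at $v$ by $y$ does not change $B_P$, and it turns $\Sigma_{P,K}$ into
\[
\Sigma_{P,K}+(B_Py)(B_{K,v})^\top.
\]
Since $c^\top B_Py=\|y\|^2\neq0$, the vector $B_Py$ is not in the column span of $\Sigma_{P,K}$. The rank cannot increase, so by \eqref{eq:rankone} the row $(B_{K,v})^\top=e_v^\top B_K^\top$ lies in the row span of $\Sigma_{P,K}=B_PB_K^\top$. Row $v$ of $B$ is a combination of $e_v^\top$ and the rows of $B_P$. Hence
\[
\rank\Sigma_{\fa(v),K}=\rank\Sigma_{P,K}\le\#P-1.
\]
The bound on $\rank\Sigma_{\fa(v),K}$ then holds for every factor. Adding one column gives $\rank\Sigma_{\fa(v),S}<\#\fa(v)$. Choose $c'\neq0$ with $(c')^\top\Sigma_{\fa(v),S}=0$ and normalize $B_{\fa(v)}^\top c'$.
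\end{proof}

Call a move at $v$ by $y$ \emph{tame} if $y$ is a multiple of $e_v$, or $B_{iK}y=0$, or $B_{jK}y=0$.

\begin{lemma}\label{lem:tame}
Let $0<\eta\le\frac12$, and suppose that no move of size at most $\eta$ takes $B$ to a zero of $f$. If $B'$ arises from $B$ by a tame move of size at most $\eta$, then $|f(B')|\le3|f(B)|$.
\end{lemma}

\begin{proof}
Let the move be at $v$, and put $p=B_{iK,v}$ and $q=B_{jK,v}$. The move by $y$ adds
\[
p\,(B_{jK}y)^\top+(B_{iK}y)\,q^\top+\|y\|^2pq^\top
\]
to $\Sigma_{iK,jK}$. If the move is tame, this matrix has rank at most one, and so it changes the determinant by the trace of its product with the adjugate $J$ of $\Sigma_{iK,jK}$. The new value of $f$ is therefore
\begin{equation}\label{eq:tame}
f(B)+\alpha(y)+\beta\|y\|^2,
\end{equation}
where $\beta=q^\top Jp$ and $\alpha$ is a linear form with $\alpha(e_v)=2\beta$.

By continuity, $f$ has the same sign after all moves at $v$ of size at most $\eta$. Replacing $f$ by $-f$ if necessary, we take this sign to be positive. The move by $-\eta e_v$ gives $\beta\eta(2-\eta)<f(B)$, so $\beta\le f(B)/\eta$. The moves by $y$ and $-y$ are both tame. Adding the two positive values \eqref{eq:tame}, we get
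\[
f(B')\le2f(B)+2\beta\|y\|^2\le(2+2\eta)f(B)\le3f(B).\qedhere
\]
\end{proof}

To measure the weight carried by a set $Q\subseteq V$ of columns, let
\[
g_{S,Q}(B)=\sqrt{\det(B_{S,Q}B_{S,Q}^\top)}\qquad\text{and}\qquad\Psi_Q(B)=g_{iK,Q}(B)\,g_{jK,Q}(B).
\]
By the Cauchy--Binet formula, $g_{S,Q}$ is the norm of the vector of minors of size $\#S$ of $B_{S,Q}$. Note that $\rho=f(B)/\Psi_V(B)$.

\begin{lemma}\label{lem:push}
Let $0<\eta\le\frac12$ and $v\notin R$, and put $Q=R\cup[v-1]$ and $Q^+=R\cup[v]$. From any factor $B$, two tame moves of size at most $\eta$ lead to a factor $B''$ with
\[
\Psi_Q(B'')\ge\frac{\eta^2}{12}\,\Psi_{Q^+}(B).
\]
\end{lemma}

\begin{proof}
Vectors in $F_v$ are supported on $Q^+$, so we work in $\rr^{Q^+}$. We make two observations about $S\in\{iK,jK\}$.

First, a move at $v$ by $y$ changes each of $g_{S,Q^+}$ and $g_{S,Q}$ by at most $\|y\|\,g_{S,Q^+}$. To see this, write the exterior product of the rows of $B_{S,Q^+}$ as $\pi=\pi_0+e_v\wedge\pi_1$, where $\pi_0$ and $\pi_1$ do not involve $e_v$. Then $g_{S,Q^+}=\|\pi\|$ and $g_{S,Q}=\|\pi_0\|$. The move adds $y\wedge\pi_1$ to $\pi$, and $\|y\wedge\pi_1\|\le\|y\|\|\pi\|$.

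Second, for $0<\gamma\le\frac12$ there is a tame move at $v$ of size $\gamma$ whose result $B'$ satisfies
\begin{equation}\label{eq:push}
g_{S,Q}(B')\ge\gamma\,g_{S,Q^+}(B).
\end{equation}
Take $w$ from Lemma~\ref{lem:direction}, with its sign chosen so that $w_v\le0$, and move by $\gamma w$. Let $M=B_{S,Q^+}$ and $p=Me_v$. We may assume that $MM^\top$ is invertible, as otherwise \eqref{eq:push} is trivial. The number $h=p^\top(MM^\top)^{-1}p$ is the squared length of the projection of $e_v$ onto the row span of $M$. Since $w$ is orthogonal to this span, $0\le h\le1-w_v^2$. The matrix $B'_{S,Q^+}=M+\gamma pw^\top$ has Gram matrix $MM^\top+\gamma^2pp^\top$, and its column $v$ is $(1+\gamma w_v)p$. Deleting this column gives
\[
\frac{g_{S,Q}(B')^2}{g_{S,Q^+}(B)^2}=1+h\big(\gamma^2-(1+\gamma w_v)^2\big)\ge1-h+\gamma^2h^2\ge\gamma^2,
\]
where the last step uses $\gamma^2(1+h)\le1$. This proves \eqref{eq:push}.

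Now let $a=g_{iK,Q^+}(B)$ and $b=g_{jK,Q^+}(B)$, and apply \eqref{eq:push} with $S=iK$ and $\gamma=\eta$. Afterwards $g_{iK,Q}\ge\eta a$, and the first observation gives $g_{iK,Q^+}\le3a/2$ and $g_{jK,Q^+}\ge b/2$. Next apply \eqref{eq:push} to the new factor with $S=jK$ and $\gamma=\eta/3$. The result satisfies $g_{jK,Q}\ge\eta b/6$ and $g_{iK,Q}\ge\eta a-\frac\eta3\cdot\frac{3a}2=\eta a/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\Sigma=BB^\top$, where we may assume $\rho\neq0$, and let $0<\eta\le\frac12$. Suppose that no sequence of at most $3n$ moves of size at most $\eta$ takes $B$ to a zero of $f$. We claim that
\begin{equation}\label{eq:claim}
|\rho|\ge c_n\eta^{2n}
\end{equation}
for a constant $c_n>0$ that depends only on $n$.

Let $m=n-\#R$. Apply Lemma~\ref{lem:push} to the nodes outside $R$ in decreasing order. After $2m$ tame moves we reach a factor $\tilde B$ with
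\begin{equation}\label{eq:lower}
\Psi_R(\tilde B)\ge\Big(\frac{\eta^2}{12}\Big)^m\Psi_V(B)=\Big(\frac{\eta^2}{12}\Big)^m\frac{|f(B)|}{|\rho|}>0.
\end{equation}
So $\tilde B_{iK,R}$ and $\tilde B_{jK,R}$ both have rank $r+1$, and in particular $m\le n-r-1$. Because $R$ is not linked to $ijK$, Lemma~\ref{lem:ranks} gives $\rank\tilde B_{ijK,R}\le r+1$. Hence $\tilde B_{jK,R}=Z\tilde B_{iK,R}$ for a square matrix $Z$. It follows that the polynomial
\[
\varphi(x)=\det\big(\tilde B_{iK,R}\tilde B_{jK,R}^\top+x\,\tilde B_{iK,V\setminus R}\tilde B_{jK,V\setminus R}^\top\big)
\]
satisfies $|\varphi(0)|=|\det Z|\,g_{iK,R}(\tilde B)^2=\Psi_R(\tilde B)$.

For $x\in[1,1+\eta]$, the number $\varphi(x)$ is the value of $f$ after the columns of $\tilde B$ outside $R$ are multiplied by $\sqrt x$. This takes $m$ further tame moves of size at most $\eta$. Our assumption allows us to apply Lemma~\ref{lem:tame} to each of the $3m$ moves, so $|\varphi(x)|\le3^{3n}|f(B)|$ on $[1,1+\eta]$. As $\varphi$ has degree at most $r+1$, Lagrange interpolation at $r+2$ equally spaced points of this interval yields
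\[
\Psi_R(\tilde B)=|\varphi(0)|\le c'_n\,\eta^{-(r+1)}|f(B)|,
\]
with $c'_n$ depending only on $n$. Together with \eqref{eq:lower} and $2m+r+1\le2n$, this proves \eqref{eq:claim}.

Now let $\eta=(2|\rho|/c_n)^{1/(2n)}$, and choose $\delta_n$ so that $|\rho|\le\delta_n$ implies $\eta\le1/(12n)$. Then \eqref{eq:claim} fails, so at most $3n$ moves of size at most $\eta$ lead to a factor $B\Phi$ with $f(B\Phi)=0$. In operator norm, $\|\Phi-I\|\le(1+\eta)^{3n}-1\le6n\eta\le\frac12$. The matrix $\Sigma'=B\Phi\Phi^\top B^\top$ lies in $\gmci$. The eigenvalues of $(\Sigma')^{-1}\Sigma$ are those of $(\Phi\Phi^\top)^{-1}$, so they are $1+O(n\eta)$. By \eqref{eq:KL}, $\KL(\Sigma\,\|\,\Sigma')=O(n^3\eta^2)$, which is the asserted bound.
\end{proof}

On a directed path with $n$ nodes, the correlation of the two endpoints is the product of the $n-1$ edge correlations. If these are small and equal, then $\Delta$ has order $|\rho|^{2/(n-1)}$. The next result shows that paths are not the worst case, and that the exponent $1/n$ is asymptotically optimal.

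\begin{proposition}\label{prop:sharp}
For $n\ge5$, let $\cg$ be the DAG in which $1$ and $2$ have no parents,
\[
\pa(3)=\pa(4)=\{1,2\},\qquad\pa(5)=\{1,4\},\qquad\pa(v)=\{4,v-1\}\ \text{ for }v\ge6.
\]
Then $1\indep3|n$ is roundable. There are a constant $c>0$ and matrices $\Sigma\in\cm_\cg$ with arbitrarily small $\rho=\rho_{1,3\cdot n}\neq0$ such that $\Delta(\Sigma)\ge c\,|\rho|^{1/(n-4)}$.
\end{proposition}

\begin{proof}
Here $r=1$ and $R=\{1,2\}$, so the statement is roundable. For small $x>0$, define $\Sigma$ by
\[
\lambda_{13}=-x,\qquad\omega_3=x^2,\qquad\lambda_{23}=\lambda_{14}=\lambda_{24}=1,
\]
with all other edge weights $0$ and all other error variances $1$. Then $\rho=-x/\sqrt{1+2x^2}$.

Let $\Sigma'\in\cm_{\cg,1\indep3|n}$ and $\KL(\Sigma\,\|\,\Sigma')=\eta^2$, where we may assume that $\eta$ is below a small constant. The matrices $\Sigma_{\pa(v),\pa(v)}$ do not depend on $x$. So Lemma~\ref{lem:KL} gives $\omega'_v/\omega_v=1+O(\eta)$ and $\lambda'_{uv}-\lambda_{uv}=O(\eta\sqrt{\omega_v})$. It follows that $\sigma'_{13}=-x(1+O(\eta))$, and that $\sigma'_{11}$, $\sigma'_{14}$, $\sigma'_{34}$ and $\sigma'_{nn}$ are all $1+O(\eta+x)$.

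Under $\Sigma'$, the variable $X_n$ equals $aX_4+bX_1$ plus a term independent of $X_1,\dots,X_4$. Here $a$ is real and $b=\lambda'_{15}\lambda'_{56}\cdots\lambda'_{n-1,n}=O(\eta^{n-4})$. The statement $1\indep3|n$ reads
\[
\sigma'_{13}\sigma'_{nn}=(a\sigma'_{14}+b\sigma'_{11})(a\sigma'_{34}+b\sigma'_{13}).
\]
The left side is at most $-x/2$, and the right side is at least $a^2/2-2|ab|-b^2\ge-3b^2$. Hence $|\rho|\le x\le6b^2=O(\eta^{2(n-4)})$.
\end{proof}

\section{Small Partial Correlations Far From Faithlessness}\label{sec:far}

In this section we prove Theorem~\ref{thm:main}(b). We will give very large error variances to a set $T$ of $r$ nodes, moderate ones to two further nodes $s$ and $t$, and very small ones to the rest. Conditioning on $X_K$ then removes the errors of $T$, and the errors of $s$ and $t$ can be sent separately to $X_i$ and $X_j$. This makes $\rho$ small. To make $\Delta$ large we also need every change of an edge weight to be costly, which motivates the next definition. Until the proof of the theorem, $B$ is a generic factor. By Lemma~\ref{lem:ranks}, none of the rank conditions below depends on its choice.

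\begin{definition}
A set $T\subseteq V$ \emph{supports} a node $v$ if $B_{\pa(v),T}$ has full row rank. A total order $\prec$ on $V$ is \emph{admissible} if every node is supported by the set of its predecessors. For $S\subseteq V$, let $T_\prec(S)$ be the set of nodes $v$ for which the column $B_{S,v}$ is not in the span of the columns $B_{S,u}$ with $u\prec v$.
\end{definition}

The set $\pa(v)$ supports $v$, so the natural order is admissible. As $B$ is lower triangular, if $T$ supports $v$ then so does $T\cap[v-1]$. The set $T_\prec(S)$ indexes a basis of the columns of $B_S$, so it has $\#S$ elements. Moreover, $T_\prec(S)\subseteq T_\prec(S')$ whenever $S\subseteq S'$.

\begin{lemma}\label{lem:support}\leavevmode
\begin{enumerate}
\item[(i)] If $\prec$ is admissible, then each $v\in T_\prec(S)$ is supported by the set of elements of $T_\prec(S)$ that precede it.
\item[(ii)] Each $v\in R$ is supported by $T_\prec(K)$ for some admissible order $\prec$.
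\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Q$ be the set of predecessors of $v$, and let $u\in\pa(v)$. The move at $v$ by row $u$ of $B$ turns $B_{S,Q}$ into $B_{S,Q}+B_{S,v}B_{u,Q}$. The column $B_{S,v}$ is not in the column span of $B_{S,Q}$, and the rank cannot increase. By \eqref{eq:rankone}, the row $B_{u,Q}$ lies in the row span of $B_{S,Q}$. Restriction to the coordinates in $T_\prec(S)\cap Q$ is injective on this row span, because they index a basis of the columns of $B_{S,Q}$. The rows of $B_{\pa(v),Q}$ are independent by admissibility, so they remain independent after the restriction.

(ii) The matrix $\Sigma_{\pa(v),K}=B_{\pa(v)}B_K^\top$ has full row rank. By the Cauchy--Binet formula, there is a set $W$ of $\#\pa(v)$ nodes such that both $B_{\pa(v),W}$ and $B_{K,W}$ have independent columns. Choose such a $W$ with the smallest sum of elements. We claim that $W$ supports each of its elements.

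Suppose that $W$ does not support $u\in W$. Then some nonzero $y$ in the row span of $B_{\pa(u)}$ vanishes on $W$. Pick $q$ with $y_q\neq0$, so that $q<u$ and $q\notin W$. For real $x$, the move at $u$ by $xy$ fixes the columns in $W$ and adds $xy_q$ times column $u$ to column $q$. For large $x$, the set $(W\setminus u)\cup\{q\}$ therefore has both independence properties in the new factor. It then has them in the generic factor $B$ as well, contrary to the choice of $W$.

Let $\prec$ list first $W$ and then $V\setminus W$, each in increasing order. By the claim, $\prec$ is admissible. Since $B_{K,W}$ has independent columns, $W\subseteq T_\prec(K)$, and $W$ supports $v$.
\end{proof}

Different exposed nodes may require different orders in (ii). The next lemma shows that a single set nevertheless supports all the nodes that we need.

\begin{lemma}\label{lem:triple}
If $R$ is linked to $ijK$, then there are a set $T$ of $r$ nodes and distinct nodes $s,t\notin T$ such that $B_{K,T}$ and $B_{ijK,stT}$ are invertible and $T$ supports every node of $stT$.
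\end{lemma}

\begin{proof}
Suppose that no such $T,s,t$ exist, and write $c_v=B_{ijK,v}\in\rr^{r+2}$. We show that all $c_v$ with $v\in R$ lie in one hyperplane. By Lemma~\ref{lem:ranks}, this means that $R$ is not linked to $ijK$.

Let $\prec$ be admissible and $T=T_\prec(K)$. Let $s$ be the earlier of the two elements of $T_\prec(ijK)\setminus T$. By Lemma~\ref{lem:support}(i), applied to $K$ and to $ijK$, the set $T$ supports every node of $sT$. The vectors $c_v$ with $v\in sT$ span a hyperplane $H_\prec$. If $T$ supported a node $t$ with $c_t\notin H_\prec$, then $T,s,t$ would be as in the lemma. Therefore
\begin{equation}\label{eq:H}
H_\prec=\operatorname{span}\{c_v:T_\prec(K)\text{ supports }v\}.
\end{equation}
By Lemma~\ref{lem:support}(ii), it remains to show that $H_\prec$ does not depend on $\prec$.

Any two admissible orders are connected by swaps of consecutive nodes through admissible orders, by the same argument as for linear extensions of a poset. Namely, suppose that the two orders share an initial segment, and let $v$ follow it in the second order. The segment supports $v$. So we may advance $v$ in the first order, one place at a time, until it follows the segment, as the other nodes only gain predecessors. This lengthens the common segment.

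We may thus assume that $\prec'$ arises from $\prec$ by swapping consecutive nodes $a\prec b$. Let $Q$ be the set of nodes that precede both, and let $T=T_\prec(K)$ and $T'=T_{\prec'}(K)$. If $T=T'$, then $H_\prec=H_{\prec'}$ by \eqref{eq:H}, so assume $T\neq T'$. Every node other than $a$ and $b$ has the same predecessors in both orders, and $b\in T$ implies $b\in T'$. Hence $a\in T$, $b\notin T$ and $T'=(T\setminus a)\cup\{b\}$. By Lemma~\ref{lem:support}(i), the set $T\cap Q=T'\cap Q$ supports both $a$ and $b$. So the $r+1$ vectors $c_v$ with $v\in bT$ lie in both $H_\prec$ and $H_{\prec'}$. If they are independent, the two hyperplanes agree.

Otherwise $c_b=\sum_{v\in T}\alpha_vc_v$. Restrict this relation to the rows in $K$, where the columns indexed by $T$ form a basis. Since $b\notin T$, only nodes of $(T\cap Q)\cup\{a\}$ have nonzero coefficients, and since $b\in T'$, we have $\alpha_a\neq0$. It follows that $b\notin T_\prec(ijK)$ and $a\notin T_{\prec'}(ijK)$. The sets $T_\prec(ijK)\setminus T$ and $T_{\prec'}(ijK)\setminus T'$ thus avoid $a$ and $b$. Hence they coincide and have the same earlier element $s$. The vectors indexed by $T$ and by $T'$ have the same span, so again $H_\prec=H_{\prec'}$.
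\end{proof}

Fix $T,s,t$ as in Lemma~\ref{lem:triple}, and let $N=V\setminus T$ and $U=V\setminus K$. By Jacobi's identity for complementary minors, the matrices $A_{N,U}$ and $A_{N\setminus st,\,U\setminus ij}$ are invertible for generic $A\in\ca_\cg$. Define the $2\times2$ matrix
\[
M(A)=\big((A_{N,U})^{-1}\big)_{ij,st}.
\]

\begin{lemma}\label{lem:diagonal}
After exchanging $s$ and $t$ if necessary, there are generic $A\in\ca_\cg$ for which $M(A)$ is arbitrarily close to a diagonal matrix with diagonal entries $\pm1$.
\end{lemma}

\begin{proof}
Consider the bipartite graph on disjoint copies of $N$ and $U$ in which $v\in N$ is joined to $u\in U$ if $u\in\fa(v)$. The two invertible matrices above give a perfect matching $\mathcal P$, and a matching $\mathcal Q$ that misses exactly $s,t\in N$ and $i,j\in U$. Their symmetric difference contains two disjoint alternating paths whose endpoints are these four vertices. Each path begins and ends with an edge of $\mathcal P$, so it has one endpoint on each side. We may assume that one path joins $s$ to $i$ and the other joins $t$ to $j$.

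Let $A^0$ be the $N\times U$ matrix with entry $1$ on the edges of $\mathcal P$ and of the two paths, and $0$ elsewhere. Its graph consists of the two paths and isolated edges. A path with an even number of vertices has a unique perfect matching, and this remains true after both endpoints are deleted. So $A^0$ is invertible, and by Cramer's rule the entries $(i,s)$ and $(j,t)$ of its inverse are $\pm1$. The entries $(i,t)$ and $(j,s)$ are $0$, because their indices lie in different components. Now choose a generic $A$ with $A_{N,U}$ close to $A^0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $\Gamma>1$ such that $\mu-1-\log\mu\le2D$ implies $\Gamma^{-1}\le\mu\le\Gamma$. By Lemma~\ref{lem:diagonal}, we can fix a generic $A$ such that, for both $\theta=1$ and $\theta=2\Gamma^4$, the matrix
\begin{equation}\label{eq:limit}
M(A)\diag(\theta,1)M(A)^\top
\end{equation}
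is positive definite with correlation smaller than $\delta$ in absolute value. We decide between the two values of $\theta$ at the end of the proof.

Put $h_s=h_t=0$. For the other nodes, choose real numbers $h_v$ that are linearly independent over $\mathbb Q$, positive on $T$, negative on $V\setminus stT$, and decreasing in $v$ on each of these two sets. For $z>1$, let
\[
\omega_s=\theta,\qquad\omega_v=z^{h_v}\ \text{ for }v\neq s,\qquad\Sigma(z)=B\Omega B^\top\in\cm_\cg,
\]
where $B=A^{-1}$. We show that $\Sigma(z)$ has the required properties for large $z$.

\emph{The partial correlation is small.} The conditional covariance matrix of $X_U$ given $X_K$ is the inverse of $(\Sigma(z)^{-1})_{U,U}=Y^{-1}+Z$, where
\[
Y=(A_{N,U})^{-1}\,\Omega_{N,N}\,(A_{N,U})^{-\top}\qquad\text{and}\qquad Z=(A_{T,U})^\top(\Omega_{T,T})^{-1}A_{T,U}.
\]
As $z\to\infty$, the matrix $Z$ tends to $0$ and $Y$ converges. So $(Y^{-1}+Z)^{-1}=(I+YZ)^{-1}Y$ has the same limit as $Y$. The $ij$ block of this limit is \eqref{eq:limit}, and hence $|\rho|\le\delta$ for large $z$.

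\emph{Nearby distributions have almost the same edge weights.} Every node $v$ is supported by a set $Q_v$ of nodes $u$ with $h_u>h_v$. We can take $Q_v=T\cap[v-1]$ for $v\in T$, $Q_v=T$ for $v\in\{s,t\}$, and $Q_v=\pa(v)$ otherwise. If $v$ has parents, then
\[
\Sigma(z)_{\pa(v),\pa(v)}\succeq\Big(\min_{u\in Q_v}\omega_u\Big)B_{\pa(v),Q_v}B_{\pa(v),Q_v}^\top,
\]
so the smallest eigenvalue of $\Sigma(z)_{\pa(v),\pa(v)}/\omega_v$ tends to infinity.

Suppose now that $\Delta(\Sigma(z))<D$ along a sequence $z\to\infty$. For each such $z$, choose $\Sigma'\in\gmci$ with $\KL(\Sigma(z)\,\|\,\Sigma')\le D$, and represent it by $(A',\Omega')$ as in Lemma~\ref{lem:KL}. All summands in that lemma are nonnegative. The first sum therefore gives $\Gamma^{-1}\le\omega'_v/\omega_v\le\Gamma$ for all $v$, and the second then gives $A'\to A$.

\emph{Nearby distributions do not satisfy the CI statement.} By the Cauchy--Binet formula,
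\begin{equation}\label{eq:CB}
0=\det\Sigma'_{iK,jK}=\sum_{\#S=r+1}\gamma_S(A')\prod_{v\in S}\omega'_v,
\end{equation}
where $\gamma_S(A')=\det B'_{iK,S}\det B'_{jK,S}$ and $B'=(A')^{-1}$. Since $A$ is generic, $\gamma_S(A)=0$ only if $\gamma_S$ vanishes identically. Since $K$ does not d-separate $i$ from $j$, some $\gamma_S(A)$ is nonzero. Among the sets $S$ with $\gamma_S(A)\neq0$, consider those for which $\sum_{v\in S}h_v$ takes its largest value $h^*$. Their terms in \eqref{eq:CB} have exact order $z^{h^*}$, and all other terms are $o(z^{h^*})$.

By linear independence, the maximizing sets agree outside $\{s,t\}$, and they all have the same size. If there is only one of them, then \eqref{eq:CB} is impossible for large $z$, for either value of $\theta$. Otherwise there are exactly two, $sS_0$ and $tS_0$, and \eqref{eq:CB} forces
\[
\omega'_s/\omega'_t\longrightarrow\theta_0=-\gamma_{tS_0}(A)/\gamma_{sS_0}(A).
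\]
The number $\theta_0$ does not depend on $\theta$. However, $\omega'_s/\omega'_t$ stays in $[\theta\Gamma^{-2},\theta\Gamma^2]$, and the intervals for $\theta=1$ and $\theta=2\Gamma^4$ are disjoint. Choosing $\theta$ so that its interval misses $\theta_0$, we again reach a contradiction. Hence $\Delta(\Sigma(z))\ge D$ for all large $z$.
\end{proof}

\begin{remark}\label{rem:compact}
Some degeneration is unavoidable in this construction. Both $\rho$ and $\Delta$ depend only on the correlation matrix. The function $\Delta$ is an infimum of continuous functions, so it is upper semicontinuous, and it vanishes where $\rho$ does. By compactness, any sequence in $\cm_\cg$ with $\rho\to0$ and $\Delta$ bounded away from $0$ has correlation matrices whose smallest eigenvalue tends to $0$.
\end{remark}

\section{Consequences for Strong Faithfulness}\label{sec:consequences}

In this section we return to the propagation of near-violations of faithfulness. Theorem 6.1 of \cite{DHHM} decides when $|\rho_{i,l\cdot K}|\le|\rho_{i,j\cdot K}|$ holds throughout $\cm_\cg$, and Chaudhuri \cite{Chaudhuri} gives sufficient conditions for further inequalities of this kind. For roundable statements, Theorem~\ref{thm:main} gives a weaker bound that applies to every exact implication. The conclusion may involve any nodes and any conditioning set, and it may be a disjunction.

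\begin{corollary}\label{cor:propagation}
Suppose that $i\indep j|K$ is roundable and that every $\Sigma'\in\gmci$ satisfies at least one of the statements $a_l\indep b_l|C_l$, $l=1,\dots,m$. Then every $\Sigma\in\cm_\cg$ with $|\rho_{i,j\cdot K}|\le\delta_n$ satisfies
\[
\min_l\rho_{a_l,b_l\cdot C_l}^2\le2\kappa_n\,|\rho_{i,j\cdot K}|^{1/n}.
\]
\end{corollary}

\begin{proof}
Suppose that $\Sigma'$ satisfies $a\indep b|C$. The divergence between the marginals of $\Sigma$ and $\Sigma'$ on $abC$ is the conditional mutual information of $X_a$ and $X_b$ given $X_C$ under $\Sigma$, plus the divergences between the laws of $X_{aC}$ and between the conditional laws of $X_b$ given $X_C$. Therefore
\[
\KL(\Sigma\,\|\,\Sigma')\ge-\tfrac12\log(1-\rho_{a,b\cdot C}^2)\ge\tfrac12\rho_{a,b\cdot C}^2.
\]
Thus $\min_l\rho_{a_l,b_l\cdot C_l}^2\le2\Delta(\Sigma)$, and the claim follows from Theorem~\ref{thm:main}.
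\end{proof}

For a roundable statement, every implication found by the algebraic test in \cite[Corollary 3.6]{DHHM} is therefore also an approximate implication. The hypothesis cannot be dropped, as we see by revisiting an example from \cite[Section 6]{DHHM}.

\begin{example}
In Figure~\ref{fig:running} we have $\sigma_{15}=\lambda_{45}\sigma_{14}$, so $1\indep4$ implies $1\indep5$. The disjoint paths $1$ and $3\to4$ show that $1\indep4$ is not roundable. Let $\lambda_{34}=z$ and $\lambda_{35}=-z$, and set all other parameters to $1$. Then $\rho_{1,4}=(3+z^2)^{-1/2}$ tends to $0$, while $\rho_{1,5}=1/2$ for all $z$.
\end{example}

The criterion simplifies for marginal statements and for graphs with few nodes of small in-degree. By a \emph{source} we mean a node without parents.

\begin{corollary}\label{cor:special}\leavevmode
\begin{enumerate}
\item[(i)] If the empty set does not d-separate $i$ from $j$, then $i\indep j$ is roundable if and only if one node lies on every directed path from a source to $\{i,j\}$.
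\item[(ii)] If at most $r+1$ nodes have $r$ or fewer parents, then every statement $i\indep j|K$ with $\#K=r$ is roundable.
\end{enumerate}
\end{corollary}

\begin{proof}
For $K=\emptyset$ the exposed nodes are the sources, so (i) follows from Menger's theorem. In (ii) we have $\#R\le r+1$, so $R$ is not linked to $ijK$.
\end{proof}

For instance, all marginal statements are roundable in a DAG with a single source. In the autoregressive graph of order $q$, where $\pa(v)=\{v-q,\dots,v-1\}\cap V$, all statements with $\#K<q$ are roundable. Only very special graphs have this property for conditioning sets of every size.

\begin{corollary}\label{cor:all}
Every statement $i\indep j|K$ is roundable in $\cg$ if and only if every connected component of $\cg$ is complete.
\end{corollary}

\begin{proof}
Suppose that the components are complete. If $i$ and $j$ lie in different components, they are d-separated. Otherwise let $W$ be their component and $k=\#(K\cap W)$. An exposed node of $W$ has at most $k$ parents, and $W$ has only $k+1$ nodes with at most $k$ parents. As $W$ contains $k+2$ nodes of $ijK$, the set $R$ is not linked to $ijK$.

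Conversely, let $v$ be the smallest node such that the subgraph induced on $[v]$ has an incomplete component. The components of the subgraph induced on $[v-1]$ are then complete. If $v$ has parents $a$ and $b$ in two of them, there are disjoint directed paths from their sources to $a$ and, through $b$, to $v$. So $a\indep v$ is not roundable.

Otherwise $\pa(v)$ is a nonempty proper subset of one component $W$. Choose $a\in\pa(v)$ and $b\in W\setminus\pa(v)$, and let $K=(\pa(v)\setminus a)\cup\{b\}$, so that $r=\#\pa(v)$. The model places no restriction on $\Sigma_{W,W}$, so all its submatrices have full rank generically. Hence $v$ and the first $r+1$ nodes of $W$ are exposed. The latter can be joined to the nodes of $aK$ by disjoint paths with at most one edge each. Adding the one-node path $v$ links $R$ to $avK$, so $a\indep v|K$ is not roundable.
\end{proof}

\section{Discussion}

We have determined when a near-violation of faithfulness in a Gaussian DAG model must lie near an exact violation of the same statement. For a roundable statement this holds uniformly over the whole model, so the implications of $\gmci$ carry over to distributions with a small partial correlation. For every other statement, a distribution can have an arbitrarily small partial correlation and still be almost singular with respect to each member of $\gmci$. By Corollary~\ref{cor:all}, such statements occur in every DAG that is not a disjoint union of complete graphs. In these cases the data can hold strong evidence against the CI statement, given the DAG, which a partial correlation test does not see.

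Several questions remain open. Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} place the worst-case exponent between $1/n$ and $1/(n-4)$, but we do not know the best exponent for a given graph and statement. For statements that are not roundable, it would be useful to make Remark~\ref{rem:compact} quantitative in the condition number. Finally, our argument treats a single determinant, and it does not cover statements between sets of nodes or several statements at once.

\end{document}
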